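# A Gram–Schmidt proof of the convex envelope for low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared Frobenius distance to a real matrix, restricted to matrices of rank at most $r$, is considered. Grussler, Rantzer and Giselsson expressed its conjugate and its convex envelope through the $\ell_2$-norm of the $r$ largest singular values and the dual of this norm. We prove their theorem, for all matrix sizes and target ranks, from the singular value decomposition, one Gram–Schmidt orthogonalization and one line of inequalities. The Schmidt–Eckart–Young theorem, von Neumann's trace inequality and Ky Fan's maximum principle are not used. Combined with standard convex duality, the equality case of the same line also gives the known description of the solutions to the convex relaxation.

**Key words.** Low-rank approximation, convex envelope, Gram–Schmidt orthogonalization, $k$-support-norm

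## 1. Introduction.

A nearest matrix of given rank is obtained by truncating a singular value decomposition (SVD). Once convex requirements such as non-negativity or Hankel structure are added, the truncation is in general infeasible, and one turns to convex relaxations. A natural choice is to replace the rank-constrained squared distance by its convex envelope (see [1, 7, 8]). The main theorem of Grussler, Rantzer and Giselsson [7, Theorem 1] identifies this envelope in terms of the so-called $r*$-norm.

This note gives a simpler proof of that theorem. The difficulty lies in bounding the inner product of an arbitrary matrix $A$ with a matrix $M$ of rank at most $r$. The proofs known to us either quote a theorem on singular values for this purpose, or pass to the range of $M$ and solve an extremal problem over subspaces (see Subsection 2.2). We instead orthogonalize $Mv_1,Mv_2,\dots$ in this order, where the $v_i$ are the right singular vectors of $A$. This splits $M$ into at most $r$ rank-one terms, and the $j$-th term is controlled by $\sigma_j(A)$ alone. The results are known, and only the proofs are claimed as a contribution.

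Section 2 fixes the notation and reviews earlier proofs. Section 3 contains the complete proof of the theorem, followed by its consequences for the relaxation. An explicit formula for the envelope is derived in Section 4, and Section 5 discusses what has been saved. The appendix is needed only for the consequences.

## 2. Background.

Throughout, $q:=\min\{m,n\}$ and $r$ is an integer with $1\le r\le q$. The space $\mathbb{R}^{n\times m}$ carries the inner product $\langle X,Y\rangle:=\operatorname{trace}(X^TY)$ and the associated Frobenius-norm $\|\cdot\|_F$. The Euclidean length of a vector $y$ is $|y|$. Singular values are ordered as $\sigma_1(A)\ge\dots\ge\sigma_q(A)$, and $\sigma_i(A):=0$ for $i>q$. As in [7], let

$$
\|A\|_r:=\Big(\sum_{i=1}^r\sigma_i^2(A)\Big)^{1/2},\qquad
\|M\|_{r*}:=\sup_{\|X\|_r\le1}\langle X,M\rangle=\sup_{\|X\|_r=1}\langle X,M\rangle. \tag{1}
$$

The two suprema agree by homogeneity, and they are finite because $\|X\|_F\le\sqrt q\,\|X\|_r$. We do not need to know beforehand that $\|\cdot\|_r$ satisfies the triangle inequality.

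Let $A=\sum_{i=1}^q\sigma_iu_iv_i^T$ be an SVD, and extend the $v_i$ to an orthonormal basis $v_1,\dots,v_m$ of $\mathbb{R}^m$. Since $|Ay|^2=\sum_{i=1}^m\sigma_i^2(v_i^Ty)^2$, we have

$$
|Ay|\le\sigma_j|y|\qquad\text{whenever } y\perp v_1,\dots,v_{j-1}. \tag{2}
$$

The set of truncations $\sum_{i=1}^r\sigma_iu_iv_i^T$, taken over all SVDs of $A$, is denoted by $\operatorname{svd}_r(A)$.

The conjugate of a function $h:\mathbb{R}^{n\times m}\to\mathbb{R}\cup\{\infty\}$ is $h^*(D):=\sup_M[\langle D,M\rangle-h(M)]$, and its bi-conjugate is $h^{**}:=(h^*)^*$.

### 2.1. Statements.

For a data matrix $N\in\mathbb{R}^{n\times m}$, define

$$
f(M):=\begin{cases}\frac12\|N-M\|_F^2,&\operatorname{rank}(M)\le r,\\ \infty,&\text{otherwise.}\end{cases}
$$

The problem studied in [7] is the following.

**Problem 1.** Minimize $f+g$, where $g:\mathbb{R}^{n\times m}\to\mathbb{R}\cup\{\infty\}$ is closed, proper and convex.

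It is relaxed by replacing $f$ with its closed convex envelope $f^{**}$. The task is therefore to compute $f^*$ and $f^{**}$.

### 2.2. Earlier proofs.

In [7], $f^*$ is obtained by completing a square and quoting the Schmidt–Eckart–Young theorem. That theorem gives the value $\min f=-f^*(0)$ for every $N$, so it contains the whole difficulty. The properties of the norms (1) are derived there from symmetric gauge functions and von Neumann's trace inequality. The trace inequality is also the basis of [1]. An extension to all unitarily invariant norms is proven in [6] through convex hulls of epigraphs.

The shortest self-contained arguments known to us have two stages. First, the matrices $M$ with a fixed range are handled by the orthogonal projection $P$ onto that range. Second, the possible ranges are compared by proving Ky Fan's inequality $\|PA\|_F\le\|A\|_r$. This plan goes back to Schmidt (see [11]), and a recent concise version is [5, Lemma 5.2]. There the second stage consists of writing $P$ in an eigenbasis of $AA^T$, bounding its diagonal entries and their sum, and maximizing a linear function under these constraints. In [2, Chapter 3] it is an induction, in which a dimension count supplies a vector of the competing subspace orthogonal to the leading singular vectors.

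These arguments are the closest to ours. Writing $M=\sum_jx_jy_j^T$ with orthonormal $x_j$ is Schmidt's starting point. Bounding one term at a time by (2) is the idea of [2] and of the Courant–Fischer principle. Our observation is that, if the $x_j$ are computed in the right order, then the *other* factors $y_j$ satisfy the hypothesis of (2) automatically. No second stage remains. We have not found this argument in the literature, although for so classical a subject an earlier appearance cannot be excluded.

## 3. The Gram–Schmidt approach.

**Theorem 1** ([7, Theorem 1]). *For every $N\in\mathbb{R}^{n\times m}$, every integer $1\le r\le\min\{m,n\}$ and all $D,M\in\mathbb{R}^{n\times m}$,*

$$
f^*(D)=\tfrac12\|N+D\|_r^2-\tfrac12\|N\|_F^2, \tag{3}
$$

$$
f^{**}(M)=\tfrac12\|M\|_{r*}^2-\langle N,M\rangle+\tfrac12\|N\|_F^2. \tag{4}
$$

**Proof.** Let $A:=N+D$, with $\sigma_i$ and $v_i$ as in (2), and let $M$ have rank $k\le r$. Apply Gram–Schmidt to $Mv_1,\dots,Mv_m$, skipping every vector that depends linearly on its predecessors. This gives an orthonormal basis $x_1,\dots,x_k$ of the range of $M$ with $Mv_i\in\operatorname{span}\{x_j:j\le i\}$. The vectors $y_j:=M^Tx_j$ therefore satisfy

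$$
M=\sum_{j=1}^kx_jy_j^T,\qquad \|M\|_F^2=\sum_{j=1}^k|y_j|^2,\qquad y_j^Tv_i=x_j^TMv_i=0\quad(i<j).
$$

Hence, by (2),

$$
\langle A,M\rangle=\sum_{j=1}^kx_j^TAy_j\;\le\;\sum_{j=1}^k\sigma_j|y_j|\;\le\;\tfrac12\|A\|_r^2+\tfrac12\|M\|_F^2. \tag{5}
$$

Equality holds for $M\in\operatorname{svd}_r(A)$, where $\langle A,M\rangle=\|M\|_F^2=\|A\|_r^2$. Since
$\langle D,M\rangle-f(M)=\langle A,M\rangle-\frac12\|M\|_F^2-\frac12\|N\|_F^2$, this proves (3).

For (4) we use the usual scaling argument. Substituting $D=\lambda X-N$ with $\lambda\ge0$ and $\|X\|_r=1$ in the definition of $f^{**}$ gives

$$
f^{**}(M)+\langle N,M\rangle-\tfrac12\|N\|_F^2
=\sup_{\lambda\ge0}\sup_{\|X\|_r=1}\big[\lambda\langle X,M\rangle-\tfrac12\lambda^2\big]
=\sup_{\lambda\ge0}\big[\lambda\|M\|_{r*}-\tfrac12\lambda^2\big]
=\tfrac12\|M\|_{r*}^2.\qquad\square
$$

Several facts that precede the theorem in [7] now follow from it. With $D=0$, (3) is the Schmidt–Eckart–Young formula $\min f=\frac12\sum_{i>r}\sigma_i^2(N)$. With $N=0$, it shows that $\frac12\|\cdot\|_r^2$ is a conjugate and hence convex. Thus $\|\cdot\|_r$ has a convex unit ball and is a norm. Finally,

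$$
\operatorname{rank}(M)\le r\quad\Longrightarrow\quad\|M\|_{r*}=\|M\|_F\ \text{ and }\ f^{**}(M)=f(M). \tag{6}
$$

Indeed, $f^{**}\le f$ gives $\|M\|_{r*}\le\|M\|_F$ for such $M$, and the reverse inequality follows from $\|\cdot\|_r\le\|\cdot\|_F$.

### 3.1. Solutions of the relaxation.

The dual and the relaxed problem associated with Problem 1 are

$$
-\min_D\,[f^*(D)+g^*(-D)], \tag{A}
$$

$$
\min_M\,[f^{**}(M)+g(M)]. \tag{B}
$$

By Theorem 1, $f^*$ and $f^{**}$ are finite everywhere. Fenchel-duality (see Proposition A.2) then shows that (A) and (B) have solutions and the same finite value. This value is a lower bound for Problem 1. By (6), every solution to (B) of rank at most $r$ attains the bound and solves Problem 1.

The solutions to (B) are described in [7, Propositions 4 and 6] by means of the subdifferential of $\|\cdot\|_r$, which is computed in [4] from Watson's theorem [12]. Here it suffices to ask when (5) is tight. The answer is the following lemma, proven in Subsection A.2.

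**Lemma 1.** *Let $A,M\in\mathbb{R}^{n\times m}$.*

*i. If $\operatorname{rank}(M)\le r$, then $\langle A,M\rangle=\frac12\|A\|_r^2+\frac12\|M\|_F^2$ if and only if $M\in\operatorname{svd}_r(A)$.*

*ii. $\langle A,M\rangle=\frac12\|A\|_r^2+\frac12\|M\|_{r*}^2$ if and only if $M$ lies in the convex hull $\operatorname{conv}(\operatorname{svd}_r(A))$. In this case $\|M\|_{r*}=\|A\|_r$.*

**Proposition 1.** *Let $g$ be closed, proper and convex, and let $D^\star$ and $M^\star$ solve (A) and (B). Let $A:=N+D^\star=\sum_{i=1}^q\sigma_iu_iv_i^T$ be an SVD, and let $r-t+1,\dots,r+s$ be the indices $i\le q$ with $\sigma_i=\sigma_r$. Collect the corresponding $u_i$ and $v_i$ as the columns of $U$ and $V$. Then $M^\star\in\operatorname{conv}(\operatorname{svd}_r(A))$ and*

$$
M^\star=\sum_{i=1}^{r-t}\sigma_iu_iv_i^T+\sigma_rUTV^T \tag{7}
$$

*for a symmetric $T$ with $0\preceq T\preceq I$ and $\operatorname{trace}(T)=t$. In particular, $\operatorname{rank}(M^\star)\le r+s$.*

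*If $\sigma_r>\sigma_{r+1}$ or $\sigma_r=0$, then $\operatorname{svd}_r(A)$ has a single element. It is the unique solution to both (B) and Problem 1, and there is no duality gap.*

**Proof.** By Theorem 1, the equality of the values of (A) and (B) reads

$$
\Big[\tfrac12\|A\|_r^2+\tfrac12\|M^\star\|_{r*}^2-\langle A,M^\star\rangle\Big]
+\Big[g(M^\star)+g^*(-D^\star)+\langle D^\star,M^\star\rangle\Big]=0.
$$

The first bracket is non-negative by (1), and the second by the definition of $g^*$. So both vanish, and Lemma 1 gives $M^\star\in\operatorname{conv}(\operatorname{svd}_r(A))$.

If $\sigma_r=0$, then $\operatorname{svd}_r(A)=\{A\}$ and (7) holds with any admissible $T$. Otherwise, each element of $\operatorname{svd}_r(A)$ equals $PA$, where $P$ projects orthogonally onto the span of $u_1,\dots,u_{r-t}$ and a $t$-dimensional subspace of the range of $U$. It thus has the form (7) with $T$ an orthogonal projection of rank $t$. Taking convex combinations proves (7) for $M^\star$.

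If $\sigma_r>\sigma_{r+1}$, then $s=0$ and the only such projection is $T=I$. Under either condition of the last claim, $\operatorname{svd}_r(A)$ therefore has a single element, which must be the only solution to (B). By (6) it solves Problem 1 with the same value. Since $f^{**}\le f$, every solution to Problem 1 then solves (B), which proves uniqueness. $\square$

## 4. Computability.

To evaluate (4), one needs $\|M\|_{r*}$. For rank at most $r$ it is given by (6). In the remaining case Lemma 1 yields the known closed form (see [1, 9]). The weights $\theta_i$ below are those used for the $k$-support-norm in [9].

**Proposition 2.** *Let $\operatorname{rank}(M)>r$. Then there is $\tau>0$ with $\sum_{i=1}^q\min\{1,\sigma_i(M)/\tau\}=r$, and*

$$
\|M\|_{r*}^2=\sum_{i=1}^r\max\{\sigma_i(M),\tau\}^2.
$$

**Proof.** The first sum is continuous in $\tau$, equals $\operatorname{rank}(M)$ for small $\tau$ and tends to $0$ as $\tau\to\infty$. Hence $\tau$ exists. Let $M=\sum_i\sigma_i(M)u_iv_i^T$ be an SVD and put

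$$
\theta_i:=\min\{1,\sigma_i(M)/\tau\},\qquad a_i:=\max\{\sigma_i(M),\tau\},\qquad A:=\sum_{i=1}^qa_iu_iv_i^T.
$$

Then $M=\sum_i\theta_ia_iu_iv_i^T$, and $\theta$ lies in the polytope $\{z\in[0,1]^q:\sum_iz_i=r\}$. The vertices of this polytope are $0$–$1$ vectors, because a point with one fractional coordinate has two, and these can be perturbed in opposite directions.

Write $\theta$ as a convex combination of vertices $z$ with positive weights. Each such $z$ has $z_i=1$ whenever $a_i>\tau$, since then $\theta_i=1$. All other $a_i$ equal $\tau$, so $\sum_iz_ia_iu_iv_i^T\in\operatorname{svd}_r(A)$. Thus $M\in\operatorname{conv}(\operatorname{svd}_r(A))$, and Lemma 1 gives $\|M\|_{r*}=\|A\|_r$. $\square$

## 5. Discussion and future developments.

Theorem 1 has been reduced to the single chain (5), which uses only the SVD, Gram–Schmidt, the Cauchy–Schwarz inequality and $2ab\le a^2+b^2$. Compared with [1, 6, 7], no approximation theorem, trace inequality or theory of unitarily invariant norms is imported. Compared with the self-contained arguments of Subsection 2.2, which are already short, the saving is their main step, the extremal problem over subspaces. Repeated or vanishing singular values need no separate treatment in the proof of Theorem 1. In Proposition 1, the equality case of (5) replaces the subdifferential calculus of matrix norms.

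The argument relies on the identity $\|M\|_F^2=\sum_j|y_j|^2$ and is thus tied to the Frobenius-norm. We do not know whether the extension to other unitarily invariant norms in [6] has an equally short proof. The real-valued $r$ that is used as a regularization parameter in [7] lies outside Theorem 1 and has not been treated here.

## Appendix A.

### A.1. Convex optimization.

The definition of the conjugate gives $f^{**}\le f$ and $(f^{**})^*=f^*$. The following two textbook results are used for Lemma 1 and Subsection 3.1, but not for Theorem 1.

**Proposition A.1** (separation; see [10, Theorems 13.1 and 17.2]). *Let $E\subset\mathbb{R}^{n\times m}$ be compact. If for every $X$ there is $Z\in E$ with $\langle X,M\rangle\le\langle X,Z\rangle$, then $M\in\operatorname{conv}(E)$.*

**Proposition A.2** (Fenchel-duality; see [10, Theorem 31.1]). *Let $h$ and $g$ be closed, proper and convex on $\mathbb{R}^{n\times m}$, and let $h$ and $h^*$ be finite everywhere. Then*

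$$
\min_M\,[h(M)+g(M)]=-\min_D\,[h^*(D)+g^*(-D)],
$$

*where both minima are finite and attained.*

### A.2. Proof of Lemma 1.

Part ii uses the description of the $r*$-ball as a convex hull (see [7, Lemma 2]). It also uses the familiar fact that an exposed face of the convex hull of a compact set is generated by the maximizing points of that set (see [3] for sparse vectors).

**Proof.** i. Sufficiency was noted after (5). Conversely, assume equality in (5). Its last step forces $|y_j|=\sigma_j$ for $j\le k$ and $\sigma_j=0$ for $k<j\le r$.

Fix $j\le k$. As $x_j$ is a non-zero vector in the range of $M$, we have $y_j\ne0$ and so $\sigma_j>0$. Equality in $x_j^TAy_j\le|Ay_j|\le\sigma_j|y_j|$ gives $Ay_j=\sigma_j^2x_j$ and

$$
\sum_{i\ge j}(\sigma_j^2-\sigma_i^2)(v_i^Ty_j)^2=0.
$$

All terms of this sum are non-negative, so $A^TAy_j=\sigma_j^2y_j$. Consequently, $A^Tx_j=y_j$ and $AA^Tx_j=\sigma_j^2x_j$.

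Extend $x_1,\dots,x_k$ to an orthonormal eigenbasis $x_1,\dots,x_n$ of $AA^T$ with non-increasing eigenvalues. The vectors $A^Tx_j$ are orthogonal and have lengths $\sigma_j$. Hence, after normalization, $A=\sum_jx_j(A^Tx_j)^T$ is an SVD. Its first $k$ terms sum to $M$, and those with $k<j\le r$ vanish. Thus $M\in\operatorname{svd}_r(A)$.

ii. Put $c:=\|M\|_{r*}$. By (1),

$$
\langle A,M\rangle\le c\|A\|_r\le\tfrac12\|A\|_r^2+\tfrac12c^2, \tag{8}
$$

and equality throughout implies $c=\|A\|_r$.

If $M\in\operatorname{conv}(\operatorname{svd}_r(A))$, then $\langle A,M\rangle=\|A\|_r^2$. Moreover, $c\le\|A\|_r$ by (6) and the convexity of $\|\cdot\|_{r*}$. So equality holds in (8).

Conversely, assume equality in (8), and consider the compact set

$$
E:=\{Z:\operatorname{rank}(Z)\le r,\ \|Z\|_F\le c\}.
$$

For every $X$, a suitable multiple $Z\in E$ of an element of $\operatorname{svd}_r(X)$ satisfies $\langle X,Z\rangle=c\|X\|_r\ge\langle X,M\rangle$. By Proposition A.1, $M=\sum_l\alpha_lZ_l$ with $Z_l\in E$, $\alpha_l>0$ and $\sum_l\alpha_l=1$. Applying (5) to each $Z_l$ gives

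$$
\langle A,M\rangle=\sum_l\alpha_l\langle A,Z_l\rangle\le\sum_l\alpha_l\big(\tfrac12\|A\|_r^2+\tfrac12\|Z_l\|_F^2\big)\le\tfrac12\|A\|_r^2+\tfrac12c^2.
$$

The two ends agree, so (5) is tight for every $Z_l$. By part i, every $Z_l$ belongs to $\operatorname{svd}_r(A)$. $\square$
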